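# Sublinear Hypervolume Regret from a Single Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Random scalarization turns a problem with $k$ objectives into $T$ independent single-objective problems. Zhang proved that, for hypervolume scalarizations with uniform weights, the $T$ maximizers have hypervolume regret $O(T^{-1/(k+1)}+\sqrt{\ln(1/\delta)/T})$ with probability $1-\delta$. That proof uses an integral formula for the hypervolume, Lipschitz estimates, Rademacher complexity and chaining. We give a short proof from first principles. Each weight is the direction of a random point, and the corresponding maximizer dominates this point whenever any feasible vector does. One union bound then gives the stronger estimate $O(T^{-1/k}+\ln(1/\delta)/T)$, with no lower bound on the objectives. We also prove the $\Omega(T^{-1/(k-1)})$ lower bound by comparing two volumes, and show that random scalarization attains this rate in expectation.

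## 1 Introduction

When several objectives compete, an optimizer must return a collection of solutions that represents the Pareto frontier. The usual score for such a collection is its *hypervolume*, the volume of the region it dominates [Zitzler and Thiele, 1999]. The amount by which it falls short of the whole frontier is its *hypervolume regret*.

**Random Scalarizations.** A convenient way to build the collection is to draw $T$ weight vectors and maximize one scalarized objective for each. Golovin and Zhang [2020] studied the hypervolume scalarization, whose expected maximum is proportional to the hypervolume by integration in polar coordinates. They combined this formula with a concentration lemma and a union bound over a net of frontiers to show that $\widetilde O(\epsilon^{-(k+1)})$ weights suffice for regret $\epsilon$. Zhang [2024] obtained the bound $O(T^{-1/(k+1)}+\sqrt{\ln(1/\delta)/T})$ from the same formula, using a Lipschitz estimate in the weight, a Rademacher generalization bound, the metric entropy of Lipschitz functions and Dudley's integral. That paper also proves a lower bound of $\Omega(T^{-1/(k-1)})$ by packing the sphere.

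**Learning Monotone Sets.** The tools we use are older. The union bound over hypotheses consistent with a sample is the Occam argument of Blumer et al. [1987]. Rounding downward closed sets to a grid and counting the results is classical [Dudley, 1999, Chapter 8]. The description of scalarized maxima by rays appears in Golovin and Zhang [2020] and is developed by Tu et al. [2024]. For learning a monotone set from point queries, Bai et al. [2025] show that the optimal rates are $T^{-1/k}$ for static designs and $T^{-1/(k-1)}$ for adaptive ones.

### 1.1 Our Contributions

Both earlier upper bounds show that an empirical average estimates the hypervolume uniformly over all frontiers. We observe that nothing has to be estimated.

**A Simpler Upper Bound.** Write each weight as the direction of a random point $X_t$. The region that the maximizers fail to dominate contains none of the $X_t$, and a fixed region of large volume is unlikely to be empty. Like Golovin and Zhang, whose argument is the closest to ours, we discretize the frontiers and take a union bound. Because we only bound the probability that a set is empty, the polar formula, the smoothness estimates and the concentration inequalities are all replaced by $(1-p)^T\le e^{-pT}$.

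**Optimality.** A volume computation replaces the packing argument for the lower bound. Using the entire ray through $X_t$ gives a matching upper bound in expectation.

**Theorem 1** (Informal Restatement of Theorems 6, 7 and 8). *On any bounded set of objective vectors, the maximizers of $T$ uniformly weighted hypervolume scalarizations have regret $O(T^{-1/k}+\ln(1/\delta)/T)$ with probability $1-\delta$, and expected regret $O(T^{-1/(k-1)})$. On the unit sphere, every choice of $T$ points has regret $\Omega(T^{-1/(k-1)})$.*

In summary, this paper provides:

- An elementary proof of Zhang's sublinear regret theorem, with better dependence on $T$ and $\delta$, explicit constants and one hypothesis fewer.
- A short proof of the lower bound, and a proof that its exponent is exact.
- The regret bound for multiobjective linear bandits, from the same lemmas.

The only outside result invoked is the standard confidence ellipsoid, and it is needed only for the bandit application.

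## 2 Problem Setting and Notation

Throughout, $k\ge2$ and $0<\delta<1$. Inequalities between vectors, including strict ones, hold in every coordinate. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\mathcal S_+=\{\lambda>0:\|\lambda\|=1\}$.

**Definition 2.** The *dominated region* of $S\subseteq\mathbb R^k$ is
$$\operatorname{Dom}(S)=\{x>0 : x\le y\text{ for some }y\in S\}.$$
The *hypervolume* of a closed set $S$ with reference point $z$ is $\mathcal{HV}_z(S)=\operatorname{vol}\operatorname{Dom}(S-z)$. We omit the subscript when $z=0$.

Let $\mathcal Y\subseteq\mathbb R^k$ be the set of feasible objective vectors. The regret of $\mathbf Y_T=\{y_1,\dots,y_T\}\subseteq\mathcal Y$ is
$$R_T=\mathcal{HV}_z(\mathcal Y)-\mathcal{HV}_z(\mathbf Y_T).$$
If $\mathcal Y^\star$ is the Pareto frontier, then $R_T\ge \mathcal{HV}_z(\mathcal Y^\star)-\mathcal{HV}_z(\mathbf Y_T)$, with equality for compact $\mathcal Y$. We take $\mathcal Y$ to be closed, since passing to the closure preserves the maximizers below and cannot decrease $R_T$.

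### 2.1 Scalarizations

For $\lambda\in\mathcal S_+$, the hypervolume and Chebyshev scalarizations are
$$s^{\mathrm{HV}}_\lambda(y)=\min_i\big(\max(y_i,0)/\lambda_i\big)^k,\qquad s^{\mathrm{CS}}_\lambda(y)=\min_i\lambda_iy_i .$$
The truncation at zero follows Golovin and Zhang [2020] and has no effect on positive vectors. Ties between maximizers may be broken in any measurable way.

## 3 Hypervolume Scalarizations

We need one property of the scalarization: its maximizer dominates as much of the ray in direction $\lambda$ as the whole set does. All proofs are in Appendix B.

**Lemma 3** (Rays). *Let $y_\lambda$ maximize $s^{\mathrm{HV}}_\lambda$ over a set $S$. If $x\in\operatorname{Dom}(S)$ is a multiple of $\lambda$, then $x\le y_\lambda$.*

We also need one property of the hypervolume.

**Lemma 4** (Shifts). *If $S$ is closed, $\operatorname{Dom}(S)\subseteq(0,1]^k$ and $h\ge0$, then $\mathcal{HV}(S)\le\mathcal{HV}(S-h\mathbf 1)+kh$.*

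The third lemma is the Occam argument for downward closed sets. It makes no reference to scalarizations.

**Lemma 5** (Dominating a Sample). *Let $D\subseteq(0,1]^k$ be measurable, and let $X_1,\dots,X_T$ be i.i.d. points of $\mathbb R^k$ with density at least $3^{-k}$ on $(0,1]^k$. With probability at least $1-\delta$, every finite set $S$ with*
$$D\cap\{X_1,\dots,X_T\}\subseteq\operatorname{Dom}(S)\subseteq(0,1]^k$$
*satisfies*
$$\operatorname{vol}(D)-\mathcal{HV}(S)\le 9k\,T^{-1/k}+\frac{3^k\ln(1/\delta)}{T}.$$

Uniform weights are the directions of Gaussian points reflected into the positive orthant. By Lemma 3, the maximizers dominate all of these points that lie in $\operatorname{Dom}(\mathcal Y)$. This is the hypothesis of Lemma 5, and the main theorem follows.

**Theorem 6** (Sublinear Hypervolume Regret). *Suppose $\operatorname{Dom}(\mathcal Y-z)\subseteq(0,B]^k$. Let $\lambda_1,\dots,\lambda_T$ be i.i.d. uniform on $\mathcal S_+$, and let $y_t\in\arg\max_{y\in\mathcal Y}s^{\mathrm{HV}}_{\lambda_t}(y-z)$. With probability at least $1-\delta$,*
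$$R_T\le B^k\left(9k\,T^{-1/k}+\frac{3^k\ln(1/\delta)}{T}\right).$$
*When $k=2$, the same bound holds with $s^{\mathrm{CS}}$ in place of $s^{\mathrm{HV}}$.*

This contains the theorem of the same name in Zhang [2024]. Since $R_T\le B^k$ and $\min(1,u)\le\sqrt u$, our bound implies the bound $O(T^{-1/(k+1)}+\sqrt{\ln(1/\delta)/T})$ stated there.

The hypothesis there is $B_l\le y_t-z\le B_u$. We do not use $B_l$. The upper bound gives our hypothesis with $B=B_u$, even if it is assumed only almost surely and only for the maximizers. Indeed, if $\operatorname{Dom}(\mathcal Y-z)$ contained a point outside $(0,B_u]^k$, it would contain an open set of such points. The ray through $\lambda_1$ would meet that set with positive probability, and by Lemma 3 some coordinate of $y_1-z$ would then exceed $B_u$.

### 3.1 Lower Bounds and Optimality

We keep Zhang's hard instance, the identity objective on the unit sphere. A shell of thickness $h$ beneath the sphere has volume of order $h$. Away from the coordinate hyperplanes, one point dominates only $O(h^k)$ of this volume. Covering half of the shell therefore takes $\Omega(h^{-(k-1)})$ points.

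**Theorem 7** (Lower Bound). *Let $\mathcal Y$ be the unit sphere of $\mathbb R^k$ and let $z=0$. There is $c>0$, depending only on $k$, such that any $T\ge1$ points of $\mathcal Y$ have $R_T\ge c\,T^{-1/(k-1)}$.*

Theorem 6 uses a single point on each ray, although Lemma 3 applies to all of them. A random point falls in a cube of side $h$ with probability of order $h^k$, whereas a random ray meets it with probability $\Omega(h^{k-1})$. This difference closes the gap between the exponents.

**Theorem 8** (Exact Rate). *In the setting of Theorem 6, $\ \mathbb E[R_T]\le 18k\,B^k\,T^{-1/(k-1)}$.*

The informal statement in Zhang [2024] abbreviates both of its formal exponents, $1/(k+1)$ and $1/(k-1)$, to $1/k$. Theorem 6 shows that the upper bound holds literally with exponent $1/k$. Theorem 8 shows that the lower bound does not, so it must be read in its formal version, which is Theorem 7.

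## 4 Multiobjective Stochastic Linear Bandits

Lemma 5 holds for all sets $S$ at once, so it also applies to points chosen adaptively from noisy observations. By Lemma 4, an error of $\eta$ in each objective adds only $kB^{k-1}\eta$ to the regret. This gives the guarantee for Zhang's ExploreUCB algorithm, described in Appendix A, with $T^{-1/k}$ in place of $T^{-1/(k+1)}$.

**Theorem 9** (Regret of ExploreUCB). *Suppose $\Theta^\star a-z\le B\mathbf 1$ for all $a\in\mathcal A$, where $B>0$. Let $\mathbf A_T$ be the actions played by ExploreUCB in $T\ge4$ rounds. With probability at least $1-2\delta$,*
$$\mathcal{HV}_z(\Theta^\star\mathcal A)-\mathcal{HV}_z(\Theta^\star\mathbf A_T)=O\left(d\sqrt{\frac{\ln(T/\delta)}{T}}+T^{-1/k}+\frac{\ln(1/\delta)}{T}\right),$$
*where $k$ and $B$ are treated as constants.*

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

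T. Bai, D. Wang, K. Chen and X. He. Adaptive grid designs for classifying monotonic binary deterministic computer simulations. arXiv:2506.03815, 2025.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

D. Golovin and Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020. arXiv:2006.04655.

B. Tu, N. Kantas, R. M. Lee and B. Shafei. Random Pareto front surfaces. arXiv:2405.01404, 2024.

Q. Zhang. Optimal scalarizations for sublinear hypervolume regret. *NeurIPS*, 2024. arXiv:2307.03288.

E. Zitzler and L. Thiele. Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach. *IEEE Transactions on Evolutionary Computation*, 3(4):257–271, 1999.

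## A Linear Bandit Setup and Algorithm

The model and algorithm follow Zhang [2024]. The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$. The unknown matrix $\Theta^\star\in\mathbb R^{k\times d}$ has rows $\Theta^\star_i$ of norm at most $1$. Playing $a$ reveals $\Theta^\star a$ plus independent $1$-sub-Gaussian noise in each coordinate. We are given actions $e_1,\dots,e_m\in\mathcal A$ with $m=O(d)$ and $\sum_j e_je_j^\top\succeq\frac12I$.

**ExploreUCB.** Set $\beta=1+\sqrt{2\ln(k/\delta)+d\ln(1+T)}$. Each iteration $t=1,2,\dots$ takes two rounds:

1. Play the next of $e_1,\dots,e_m$ in cyclic order.
2. Form $V_t=I+\sum aa^\top$, summed over all actions played so far, and the corresponding ridge estimates $\hat\theta_{t,i}$ of the rows of $\Theta^\star$. Define $U_t(a)\in\mathbb R^k$ by $U_t(a)_i=\hat\theta_{t,i}^\top a+\beta\sqrt{a^\top V_t^{-1}a}$.
3. Draw a fresh uniform $\lambda_t\in\mathcal S_+$ and play $a_t\in\arg\max_{a\in\mathcal A}s^{\mathrm{HV}}_{\lambda_t}(U_t(a)-z)$.

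## B Missing Proofs

### B.1 Proof of the Main Theorem

**Proof of Lemma 3.** Write $x=r\lambda$ with $r>0$. By definition, $x\le y$ if and only if $s^{\mathrm{HV}}_\lambda(y)\ge r^k$. This holds for some $y\in S$, so it holds for the maximizer. ∎

**Proof of Lemma 4.** The points of $\operatorname{Dom}(S)$ with some coordinate at most $h$ lie in $k$ slabs, each of volume at most $h$. The remaining points form the set $h\mathbf 1+\operatorname{Dom}(S-h\mathbf 1)$. ∎

**Proof of Lemma 5.** Put $\tau=T^{1/k}/3$. If $\tau<1$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise let $n=\lfloor\tau\rfloor\ge\tau/2$.

Call $H$ a *staircase* if $H=\operatorname{Dom}(G)$ for some $G\subseteq\{1/n,2/n,\dots,1\}^k$. A staircase is a downward closed union of grid cells of side $1/n$. Fixing the last $k-2$ indices of a cell splits the grid into $n^{k-2}$ planar layers. In each layer, the staircase is determined by a monotone lattice path of $2n$ steps, for which there are at most $4^n$ choices. Hence there are at most $4^{n^{k-1}}$ staircases.

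Let $\epsilon=3^k\big(n^{k-1}\ln4+\ln(1/\delta)\big)/T$. For a fixed staircase with $\operatorname{vol}(D\setminus H)>\epsilon$, the probability that no $X_t$ lies in $D\setminus H$ is at most
$$(1-3^{-k}\epsilon)^T\le e^{-3^{-k}\epsilon T}=\delta\,4^{-n^{k-1}}.$$
By a union bound, with probability at least $1-\delta$, every staircase $H$ for which $D\setminus H$ contains no $X_t$ has $\operatorname{vol}(D\setminus H)\le\epsilon$.

On this event, take $S$ as in the statement. Discard its points with a nonpositive coordinate, which contribute nothing to $\operatorname{Dom}(S)$. Round all remaining coordinates up to multiples of $1/n$, and call the result $G$. The staircase $H=\operatorname{Dom}(G)$ contains $\operatorname{Dom}(S)$, so $D\setminus H$ contains no $X_t$. By Lemma 4,
$$\operatorname{vol}(D)\le\mathcal{HV}(G)+\epsilon\le\mathcal{HV}\big(G-\tfrac1n\mathbf 1\big)+\frac kn+\epsilon\le\mathcal{HV}(S)+\frac kn+\epsilon .$$
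Finally, since $3^k/T=\tau^{-k}$ and $\ln 4\le k$,
$$\frac kn+\epsilon\le\frac{2k+\ln4}{\tau}+\frac{3^k\ln(1/\delta)}T\le9k\,T^{-1/k}+\frac{3^k\ln(1/\delta)}T.\qquad∎$$

**Proof of Theorem 6.** Translate and rescale so that $z=0$ and $B=1$. This preserves the maximizers and divides volumes by $B^k$.

Let $X_1,\dots,X_T$ be vectors whose coordinates are absolute values of independent standard Gaussians. By rotation invariance of the Gaussian, we may generate the weights as $\lambda_t=X_t/\|X_t\|$. Each coordinate has density at least $\sqrt{2/(\pi e)}>1/3$ on $(0,1]$. By Lemma 3, if $X_t\in\operatorname{Dom}(\mathcal Y)$ then $X_t\le y_t$. Lemma 5 with $D=\operatorname{Dom}(\mathcal Y)$ and $S=\mathbf Y_T$ now gives the bound.

For $k=2$, as Zhang [2024] observed, $s^{\mathrm{CS}}_\lambda(y)=\lambda_1\lambda_2\min(y_1/\lambda_2,\,y_2/\lambda_1)$, where subscripts denote coordinates. A Chebyshev maximizer is therefore a hypervolume maximizer for the swapped weight, which is again uniform on $\mathcal S_+$. ∎

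### B.2 Proofs of Optimality

**Proof of Theorem 7.** For $0<h\le1$, let
$$W_h=\{ru:\ \|u\|=1,\ u\ge\mathbf 1/k,\ 1-h<r\le1\}\subseteq\operatorname{Dom}(\mathcal Y).$$
The number $v=\operatorname{vol}(W_1)\le 1$ is positive because $1/k<1/\sqrt k$. By scaling, $\operatorname{vol}(W_h)=v\,(1-(1-h)^k)\ge vh$.

Let $h\le1/2$, and suppose $x\in W_h$ and $x\le y\in\mathcal Y$. Then $y_i\ge x_i\ge1/(2k)$ for every coordinate $i$, so
$$\frac{y_i-x_i}{k}\le y_i^2-x_i^2\le\|y\|^2-\|x\|^2\le2h .$$
Thus the part of $W_h$ dominated by $y$ lies in a cube of side $2kh$, and
$$R_T\ge vh-T(2kh)^k .$$
Choose $h$ with $h^{k-1}=v/(2T(2k)^k)$. Then $h\le1/2$ and $R_T\ge vh/2=c\,T^{-1/(k-1)}$. ∎

**Proof of Theorem 8.** Use the normalization and the points $X_t$ from the proof of Theorem 6, and put $D=\operatorname{Dom}(\mathcal Y)$. For $x\in D$, let $h(x)$ be the largest $h\ge0$ with $x+h\mathbf 1\in D$. It exists because $\mathcal Y$ is closed and $D$ is bounded. Since $h(x)\ge s$ exactly when $x\in\operatorname{Dom}(\mathcal Y-s\mathbf 1)$, Lemma 4 gives
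$$\operatorname{vol}\{x\in D:h(x)<s\}\le ks\qquad(s\ge0).\tag{1}$$

Fix $x\in D$ and write $h=h(x)$. Let $x_j$ be a largest coordinate of $x$, and put $b=x_j+h\le1$. The facet
$$F=\{w\in x+[0,h]^k:\ w_j=b\}$$
lies in $D\cap(0,b]^k$. The pyramid $P=\{rw/b:\ w\in F,\ 0<r\le1\}$ therefore lies in $(0,1]^k$. It has height $1$ and base area $(h/b)^{k-1}$, so $\operatorname{vol}(P)\ge h^{k-1}/k$.

If $X_t\in P$, then some $w\in F$ is a multiple of $\lambda_t$, and Lemma 3 gives $x\le w\le y_t$. With $\alpha=T/(k3^k)$, it follows that
$$\Pr[x\notin\operatorname{Dom}(\mathbf Y_T)]\le e^{-\alpha h(x)^{k-1}} .$$
Integrating over $x$ and applying (1),
$$\begin{aligned}\mathbb E[R_T]\le\int_De^{-\alpha h(x)^{k-1}}dx&=\int_0^1\operatorname{vol}\Big\{x\in D: h(x)<\Big(\tfrac{\ln(1/u)}{\alpha}\Big)^{\frac1{k-1}}\Big\}\,du\\&\le k\,\alpha^{-\frac1{k-1}}\int_0^1\big(\ln(1/u)\big)^{\frac1{k-1}}du .\end{aligned}$$
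The last integral is at most $1$ by Jensen's inequality. Since $k^{1/(k-1)}\le2$ and $3^{k/(k-1)}\le9$, we obtain $\mathbb E[R_T]\le18k\,T^{-1/(k-1)}$. ∎

### B.3 Proof for Linear Bandits

We use the following confidence bound, stated for the setting of Appendix A.

**Lemma 10** (Abbasi-Yadkori et al. [2011], Theorem 2). *For each $i$, with probability at least $1-\delta/k$, all $t$ satisfy*
$$\big\|V_t^{1/2}(\hat\theta_{t,i}-\Theta_i^\star)\big\|\le1+\sqrt{2\ln(k/\delta)+\ln\det V_t}.$$

**Proof of Theorem 9.** Ignoring at most three final rounds, assume that $4$ divides $T$. Consider the iterations $T/4<t\le T/2$. For these, $\det V_t\le(1+T)^d$, and the exploration steps ensure
$$V_t\succeq\big(1+\tfrac12\lfloor t/m\rfloor\big)I\succeq\frac{T}{8m}I.$$
By Lemma 10, a union bound over $i$ and the Cauchy–Schwarz inequality, with probability at least $1-\delta$ all such $t$ and all $a\in\mathcal A$ satisfy
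$$\Theta^\star a\le U_t(a)\le\Theta^\star a+\eta\mathbf 1,\qquad\text{where }\eta=2\beta\sqrt{8m/T}.\tag{2}$$

Generate $\lambda_t=X_t/\|X_t\|$ as before. Put $D=\operatorname{Dom}((\Theta^\star\mathcal A-z)/B)$ and $y_t=(\Theta^\star a_t-z)/B$. Suppose that (2) holds and $X_t\in D$. Then $X_t\in\operatorname{Dom}((U_t(\mathcal A)-z)/B)$, so Lemma 3 and (2) give
$$X_t\le(U_t(a_t)-z)/B\le y_t+(\eta/B)\mathbf 1 .$$
We also have $X_t\le\mathbf 1$. Lemma 5, applied to these $T/4$ sample points, therefore covers the set
$$S=\big\{\min\big(y_t+(\eta/B)\mathbf 1,\ \mathbf 1\big):\ T/4<t\le T/2\big\},$$
where the minimum is taken coordinatewise. By Lemma 4, $\mathcal{HV}(S)\le\mathcal{HV}(\{y_t\}_t)+k\eta/B$. Undoing the scaling, with probability at least $1-2\delta$ the regret is at most
$$kB^{k-1}\eta+B^k\left(9k\,(T/4)^{-1/k}+\frac{4\cdot3^k\ln(1/\delta)}T\right).$$
Since $m=O(d)$, we have $\eta=O\big(d\sqrt{\ln(kT/\delta)/T}\big)$, which gives the claim. ∎
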